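# On the Worst-Case Ratio of an Approximation Algorithm for Orthogonal Low-Rank Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work examines how far the approximation bound of [Yang, arXiv:2012.14594] can be improved. Yang's algorithm approximates a tensor of order $d\ge3$ by $R$ rank-1 terms with $t$ orthonormal factors. Its bound contains a factor $R^{1-t}$, which experiments suggested might be removable. We consider $n\times\cdots\times n$ tensors with $t,R\ge2$ and $n\ge4R$. For both deterministic versions of the algorithm we compute the worst-case ratio exactly, and the factor turns out to be necessary. For $t=d$ the two ratios are $R^{1-d}(n-1)^{2-d}$ and $R^{1-d}n^{2-d}$; the second is precisely the known bound. In contrast, the version based on a random unit vector, which had the weakest guarantee, has expected ratio $\Theta(n^{2-d})$ for fixed $d$. This holds when $t<d$ and a standard rank-1 subroutine is used, and when $t=d$ and $R\le\sqrt n$. No method that retains the initial SVD of the algorithm attains a better order.

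## 1 Introduction

Orthogonal low-rank approximation fits a tensor of order $d$ by $R$ rank-1 terms, with $t$ of the factor matrices required to be orthonormal. Most work on the problem concerns iterative methods and their convergence [3, 5, 9, 13].

Yang [14] gave a direct algorithm with an approximation bound for every $t$. It obtains one factor from an SVD. Each further orthonormal factor comes from a *splitting* step, which extracts one vector from each of $R$ matrices, and a *gathering* step, which orthonormalizes these vectors by polar decomposition. Four extraction procedures were proposed. They use the leading singular vector (A), the longest row (B), a random row (C), or a random unit vector (D).

The sharpness of the bound was left open. The analysis loses a factor $R$ in every gathering step, in addition to a dimension factor in the splitting step. In [14, Sect. 4.2] it is argued that the two losses seldom occur together, and experiments with Procedure A are offered as evidence for a bound without $R$. Procedure D appears only in the appendix of [14], with a weaker estimate than the others.

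We show that the hoped-for bound is false for A and B, and that D achieves it in a wide range of parameters. Let all dimensions equal $n$, and let $t,R\ge2$ and $n\ge4R$. Write $\ell=\min\{t-1,d-2\}$ for the number of rounds that call the procedure. Write $\kappa$ for the ratio of the final stage, which is $1/R$ when $t=d$. The worst-case ratios are as follows.

| Procedure | Lower bound from the analysis in [14] | This work |
|---|---|---|
| A | $\kappa(Rn)^{-\ell}$ | exactly $\kappa\,(R(n-1))^{-\ell}$ |
| B | $\kappa(Rn)^{-\ell}$ | exactly $\kappa\,(Rn)^{-\ell}$ |
| C | $\kappa(Rn)^{-\ell}$ | at least $\kappa\,(n+R\sqrt n)^{-\ell}$ |
| D | $\kappa\prod_{j=d-\ell}^{d-1}(Rn^{j-1})^{-1}$ | at least $\kappa\,(\sqrt n+\sqrt{R+1})^{-2\ell}$ |

The examples for A and B do not rely on tie-breaking. With a standard rank-1 subroutine, the bound for C has the right order when $t=2$, so its dependence on $R$ begins at $R\approx\sqrt n$. With the same subroutine, the bound for D has the best possible order whenever $t<d$. A separate argument gives D this order when $t=d$ and $R\le\sqrt n$.

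The closest earlier result that we know is due to Fahrbach and Ghadiri [4], who proved that the error bounds of HOSVD and related Tucker algorithms are tight. Like them, we hide a good solution just below the leading singular values. Here the visible part must also force the full loss in every later round. The quantity that measures a gathering step is known in quantum information as the success probability of the pretty good measurement, and we borrow an argument from that subject [1, 10]. For $R=1$, other algorithms attain the ratio $\Omega((\log n/n)^{d-2})$ for the squared objective [7, 11]. One of our examples rules out such a logarithmic gain for methods that start from the SVD.

Sect. 2 contains preliminaries, and Sect. 3 recalls the algorithm. The guarantees are proved in Sect. 4 and the examples are constructed in Sect. 5. Sect. 6 concludes.

## 2 Preliminaries

Throughout, $d\ge3$, $2\le t\le d$ and $2\le R\le n$. Tensors are real, with all dimensions equal to $n$. We identify a tensor of order $j$ with its mode-$j$ unfolding in $\mathbb R^{n\times n^{j-1}}$, and with a vector in $\mathbb R^{n^j}$. The spectral norm $\|\mathcal B\|_\sigma$ is the largest inner product of $\mathcal B$ with a unit rank-1 tensor; for matrices we write $\|\cdot\|_2$. The symbol $C_d$, and the constants in $\Theta(\cdot)$, depend only on $d$.

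For a tensor $\mathcal A$ of order $d$, the problem is

$$
\max\ G(U_1,\dots,U_d):=\sum_{i=1}^R\Big\langle\mathcal A,\bigotimes_{j=1}^d\mathbf u_{j,i}\Big\rangle^2 .
$$

Here each $U_j=[\mathbf u_{j,1},\dots,\mathbf u_{j,R}]$ has unit columns, and $U_j^\top U_j=I$ for $j>d-t$. Let $G_{\max}$ be the optimal value. Let $\Lambda$ be the sum of the $R$ largest squared singular values of the mode-$d$ unfolding $A_{(d)}$. Then $G_{\max}\le\Lambda$.

A polar decomposition of $V\in\mathbb R^{n\times R}$ is a factorization $V=UH$ with $U^\top U=I$ and $H\succeq0$. The matrix $H$ is unique, and so is the polar factor $U$ if $V$ has rank $R$. Put

$$
h_i:=H_{ii}=\langle\mathbf u_i,\mathbf v_i\rangle,\qquad P(V):=\sum_{i=1}^Rh_i^2 .
$$

The bound on $P(V)$ in part (i) below is the one used in [14]. Part (ii) is the Barnum–Knill argument [1], in the form of [10, Appendix A], applied to arbitrary test vectors.

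**Lemma 2.1.**

(i) *We have $\|\mathbf v_i\|^2\le h_i\|V\|_F$, and hence $P(V)\ge\|V\|_F^2/R$.*

(ii) *If the columns $\mathbf x_i$ of $X\in\mathbb R^{n\times R}$ have norm at most $c$, then*

$$
\sum_i\langle\mathbf v_i,\mathbf x_i\rangle^2\le c\sqrt{P(V)}\,\|V^\top X\|_F .
$$

*Proof.* For (i), use $\|\mathbf v_i\|^2=(H^2)_{ii}\le\|H\|_2h_i$ and $\sum_i\|\mathbf v_i\|^4\ge\|V\|_F^4/R$. For (ii), the Cauchy–Schwarz inequality for the form $H$ gives

$$
\langle\mathbf v_i,\mathbf x_i\rangle^2=(\mathbf e_i^\top HU^\top\mathbf x_i)^2\le h_i\,\mathbf x_i^\top UHU^\top\mathbf x_i\le c\,h_i\|V^\top\mathbf x_i\| .
$$

Sum over $i$ and apply Cauchy–Schwarz again. ∎

## 3 Approximation Algorithm

**Algorithm 1** (Yang [14]).

1. Let $U_d$ consist of $R$ leading left singular vectors of $A_{(d)}$. Form the *slices* $\mathcal B_{d-1,i}=\mathcal A\times_d\mathbf u_{d,i}^\top$, $i=1,\dots,R$.
2. For $j=d-1,\dots,d-t+1$, perform one *round*.
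   - *Splitting.* Let $M_{j,i}$ be the mode-$j$ unfolding of $\mathcal B_{j,i}$. Set $\mathbf v_{j,i}=\texttt{get\_v\_from\_M}(M_{j,i})$ if $j\ge2$, and $\mathbf v_{1,i}=\mathcal B_{1,i}$ if $j=1$.
   - *Gathering.* Let $U_j$ be a polar factor of $V_j=[\mathbf v_{j,1},\dots,\mathbf v_{j,R}]$. Set $\mathcal B_{j-1,i}=M_{j,i}^\top\mathbf u_{j,i}$.
3. If $t<d$, set $(\mathbf u_{1,i},\dots,\mathbf u_{d-t,i})=\texttt{rank1approx}(\mathcal B_{d-t,i})$ for each $i$.

**On the procedure `get_v_from_M`.** Each version returns $\mathbf v=M\mathbf y$, where $\mathbf y$ is

- (A) a leading right unit singular vector of $M$;
- (B) the longest row of $M$, normalized;
- (C) a uniformly chosen row of $M$, normalized;
- (D) a uniformly distributed unit vector.

Random choices in different calls are independent. If the selected row is zero, we take $\mathbf y=0$.

**On the procedure `rank1approx`.** We assume that it is deterministic, that it normalizes an input of order one, and that multiplying its input by a nonzero scalar changes its output only by signs. For $t<d$, let

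$$
\kappa:=\inf_{\mathcal C\ne0}\ \langle\mathcal C,\mathbf x_1\otimes\cdots\otimes\mathbf x_{d-t}\rangle^2/\|\mathcal C\|_F^2 ,
$$

where $(\mathbf x_1,\dots,\mathbf x_{d-t})$ is its output on $\mathcal C$. This is the best value of the constant $\zeta(d-t)^{-2}$ in [14]. We call the subroutine *standard* if $\kappa\ge n^{1-(d-t)}$. The algorithm of [8] has this property; see [14, Sect. 3]. For $t=d$, let $\kappa:=1/R$.

**The worst-case ratio.** For a procedure X, let $\rho_{\rm X}$ be the infimum of $\mathsf E\,G/G_{\max}$ over all $\mathcal A\ne0$ and all ways of choosing non-unique singular vectors and polar factors. With $\ell=\min\{t-1,d-2\}$, [14, Theorem 4.1] says that

$$
\rho_{\rm A},\ \rho_{\rm B},\ \rho_{\rm C}\ \ge\ \kappa\,(Rn)^{-\ell}. \tag{1}
$$

## 4 Approximation Bound Analysis

The analysis in [14] follows $P(V_j)$ from round to round. We follow the total squared norm of the slices instead. Sect. 4.1 reduces the problem to one round, Sect. 4.2 treats the procedures in turn, and Sect. 4.3 states the resulting bounds.

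### 4.1 Reduction to one round

Consider a round with $j\ge2$ and omit the subscript $j$. Its input is $M_1,\dots,M_R\in\mathbb R^{n\times m}$. Write

$$
\tau_i:=\|M_i\|_F,\qquad\Phi:=\sum_i\tau_i^2,\qquad\mathbf z_i:=M_i^\top\mathbf u_i,\qquad Z:=[\mathbf z_1,\dots,\mathbf z_R].
$$

The $\mathbf z_i$ are the new slices, and $h_i=\langle\mathbf z_i,\mathbf y_i\rangle$. In the proofs we may assume $\Phi>0$.

**Lemma 4.1.** *If a procedure satisfies the chain inequality $\mathsf E\|Z\|_F^2\ge\alpha\Phi$ on every input, then $\mathsf E\,G\ge\kappa\alpha^\ell\Lambda$.*

*Proof.* The slices of Step 1 have total squared norm $\Lambda$. By successive conditioning, the expected total after $\ell$ rounds is at least $\alpha^\ell\Lambda$. The final stage retains at least a fraction $\kappa$ of it. For $t<d$ this is the definition of $\kappa$. For $t=d$ it is Lemma 2.1(i), because $G=P(V_1)$. ∎

### 4.2 Chain inequality analysis

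**Lemma 4.2.** *If $n>R$, Procedure A satisfies $\|Z\|_F^2\ge\Phi/(R(n-1))$.*

*Proof.* Let $w_i$ and $\mu_i$ be the largest and smallest eigenvalues of $M_iM_i^\top$. Scale the input so that $\sum_iw_i=\|V\|_F^2=1$. Then $\Phi\le n-1+\sum_i\mu_i$.

Lemma 2.1(i) gives $h_i\ge w_i$. If $w_i>0$, the squared cosine between $\mathbf u_i$ and the leading eigenvector $\mathbf v_i$ is therefore at least $w_i$. Hence $\|\mathbf z_i\|^2\ge\mu_i+(w_i-\mu_i)w_i$ for every $i$. Since $n-1\ge R$, it suffices to prove

$$
\sum_i\big[\mu_i+(w_i-\mu_i)w_i\big]\ge\frac1R+\frac1{R^2}\sum_i\mu_i .
$$

Both sides are affine in the $\mu_i\in[0,w_i]$. We may thus assume that $\mu_i=w_i$ on a set $I$ and $\mu_i=0$ elsewhere. With $w=\sum_{i\in I}w_i\le1$, the left side is $w+\sum_{i\notin I}w_i^2$.

If $I$ is empty, this is at least $1/R$, as required. Otherwise, the inequality $w_i^2\ge2w_i/R-1/R^2$ shows that it is at least

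$$
w+\frac{2(1-w)}R-\frac{R-1}{R^2}\ge\frac1R+\frac1{R^2}.\qquad∎
$$

**Lemma 4.3.** *Procedure C satisfies $\mathsf E\|Z\|_F^2\ge\mathsf EP(V)\ge\Phi/(n+R\sqrt n)$.*

*Proof.* The first inequality follows from $h_i\le\|\mathbf z_i\|$. Put $\bar P=\mathsf EP(V)$. Let $\mathbf x_i$ be the coordinate vector that indexes the row drawn from $M_i$. Then $\langle\mathbf v_i,\mathbf x_i\rangle$ is the norm of that row, so $\mathsf E\sum_i\langle\mathbf v_i,\mathbf x_i\rangle^2=\Phi/n$.

For $k\ne i$, the vectors $\mathbf x_i$ and $\mathbf v_k$ are independent. By Lemma 2.1(i),

$$
\mathsf E\|V^\top X\|_F^2=\frac\Phi n+\frac{R-1}n\,\mathsf E\|V\|_F^2\le\frac\Phi n+\frac{R^2}n\bar P .
$$

Lemma 2.1(ii) and Cauchy–Schwarz give $(\Phi/n)^2\le\bar P\,(\Phi/n+R^2\bar P/n)$. Thus $x=\Phi/(n\bar P)$ satisfies $x^2\le x+R^2/n$, which implies $x\le1+R/\sqrt n$. ∎

For Procedure D, the inequality $h_i\le\|\mathbf z_i\|$ loses too much. We use the whole matrix of correlations between $\mathbf z_i$ and $\mathbf y_i$, and estimate it by the leave-one-out resolvent method of random matrix theory.

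In the next two lemmas, each $\mathbf y_i$ is rescaled to length $\sqrt m$. This changes neither $U$ nor $Z$. In any orthonormal basis we then have

$$
\mathsf E\,\mathbf y\mathbf y^\top=I,\qquad\mathsf E\,y_a^2y_b^2=\frac m{m+2}(1+2\delta_{ab})\le1+2\delta_{ab}. \tag{2}
$$

**Lemma 4.4.** *For Procedure D, put $f=\mathsf E\|Z\|_F^2$ and $\bar P=\mathsf EP(V)$. Then*

$$
\sqrt\Phi\le\sqrt{(R+1)f}+\sqrt{\min\{nf,\bar P\}}. \tag{3}
$$

*In particular, $f\ge\Phi/(\sqrt n+\sqrt{R+1})^2$.*

*Proof.* Fix $i$ with $\tau_i>0$ and omit this subscript. Let $\mathsf E_i$ denote expectation over $\mathbf y_i$ with the other random vectors fixed. Define

$$
S=VV^\top,\qquad S'=S-\mathbf v\mathbf v^\top,\qquad T=(S'+2MM^\top)^{1/2},
$$

$$
K=\mathsf E_i[\mathbf z\mathbf y^\top],\qquad L=M^\top(T+\tau I)^{-1}M .
$$

The matrices $S'$, $T$ and $L$ do not depend on $\mathbf y_i$. We first prove that $K\succeq L$.

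*Step 1: a formula for $\mathbf z$.* Let $^+$ denote the pseudoinverse. The vector

$$
\mathbf u-(S^{1/2})^+\mathbf v=U(I-H^+H)\mathbf e_i
$$

is orthogonal to the range of $V$. If the range of $M$ lies in the span of the other columns of $V$, then $M^\top$ annihilates this vector. Otherwise, $\mathbf v$ almost surely lies outside that span. Then $\mathbf e_i\perp\ker V=\ker H$, and the vector is zero. In both cases $\mathbf z=M^\top(S^{1/2})^+\mathbf v$ almost surely.

For $s>0$, put $N_s=M^\top(S'+s^2I)^{-1}M$. The identity $\lambda^{-1/2}=\frac2\pi\int_0^\infty(\lambda+s^2)^{-1}ds$ and the Sherman–Morrison formula give

$$
\mathbf z=\frac2\pi\int_0^\infty M^\top(S+s^2I)^{-1}\mathbf v\,ds=\frac2\pi\int_0^\infty\frac{N_s\mathbf y}{1+\mathbf y^\top N_s\mathbf y}\,ds .
$$

The same expression with the integral taken over $[\delta,\infty)$ has norm at most $\|M\|_2\|(S^{1/2})^+\mathbf v\|\le\|M\|_2$. Fubini's theorem on $[\delta,\infty)$ and dominated convergence as $\delta\to0$ therefore yield

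$$
K=\frac2\pi\int_0^\infty K_s\,ds,\qquad K_s:=N_s\,\mathsf E_i\frac{\mathbf y\mathbf y^\top}{1+\mathbf y^\top N_s\mathbf y}.
$$

*Step 2: a lower bound on $K$.* Use an orthonormal eigenbasis of $N_s$, with eigenvalues $\eta_a\ge0$. By sign symmetry, $K_s$ is diagonal in this basis. Cauchy–Schwarz, (2) and $\operatorname{tr}N_s\le\tau^2/s^2$ give

$$
\mathsf E_i\frac{y_a^2}{1+\mathbf y^\top N_s\mathbf y}\ge\frac1{\mathsf E_i[y_a^2(1+\mathbf y^\top N_s\mathbf y)]}\ge\frac1{1+\operatorname{tr}N_s+2\eta_a}\ge\frac{s^2}{s^2+\tau^2}\cdot\frac1{1+2\eta_a}.
$$

Since $(T^2+s^2I)(S'+s^2I)^{-1}M=M(I+2N_s)$, it follows that

$$
K_s\succeq\frac{s^2}{s^2+\tau^2}N_s(I+2N_s)^{-1}=\frac{s^2}{s^2+\tau^2}M^\top(T^2+s^2I)^{-1}M .
$$

For $\lambda\ge0$ we have

$$
\frac2\pi\int_0^\infty\frac{s^2\,ds}{(s^2+\tau^2)(s^2+\lambda^2)}=\frac1{\tau+\lambda}.
$$

Integration over $s$ now gives $K\succeq L\succeq0$.

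*Step 3: summation.* The coordinates of $\mathbf y$ are orthonormal in $L^2$, so Bessel's inequality gives $\|K\|_F^2\le\mathsf E_i\|\mathbf z\|^2$. Moreover, $\operatorname{tr}K=\mathsf E_ih_i$ and $\operatorname{rank}L\le n$. Hence

$$
\|L\|_F^2\le\mathsf E_i\|\mathbf z\|^2,\qquad(\operatorname{tr}L)^2\le\min\{n\,\mathsf E_i\|\mathbf z\|^2,\ \mathsf E_ih_i^2\}. \tag{4}
$$

The matrix $\tilde L=(T+\tau I)^{-1/2}MM^\top(T+\tau I)^{-1/2}$ has the same nonzero eigenvalues as $L$, and $\langle\tilde L,T+\tau I\rangle=\tau^2$. Restoring the subscripts, we obtain

$$
\tau_i^2\le\|L_i\|_F\|T_i\|_F+\tau_i\operatorname{tr}L_i .
$$

This also holds when $\tau_i=0$, with $L_i=0$. Next, $\mathsf E\|T_i\|_F^2=\Phi+\tau_i^2$, and these numbers sum to $(R+1)\Phi$. Sum over $i$, take expectations, and apply Cauchy–Schwarz and (4). The result is

$$
\Phi\le\sqrt{f\,(R+1)\Phi}+\sqrt{\Phi\min\{nf,\bar P\}},
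$$

which is (3). ∎

When $t=d$, the round $j=1$ has no randomness, and Lemma 4.1 charges it a factor $R$. For $R\le\sqrt n$, analyzing the last two rounds together removes this factor. In the round $j=2$ we have $m=n$ and $G=P(Z)$.

**Lemma 4.5.** *If $m=n$, Procedure D satisfies $\mathsf EP(Z)\ge\Phi/(100(\sqrt n+R)^2)$.*

*Proof.* Scale so that $\Phi=1$. Put $g=(\mathsf EP(Z))^{1/2}$ and $Y=[\mathbf y_1,\dots,\mathbf y_R]$. Recall that $P(V)=\sum_i\langle\mathbf z_i,\mathbf y_i\rangle^2$. Both parts of Lemma 2.1, applied to $Z$, give

$$
f\le Rg^2,\qquad\bar P\le\sqrt n\,g\,\big(\mathsf E\|Y^\top Z\|_F^2\big)^{1/2}. \tag{5}
$$

As $Z$ depends on $Y$, we bound $Y^\top\mathbf z_i$ uniformly in $\mathbf u_i$. Let $\Pi_i$ project onto $R$ leading right singular vectors of $M_i$. Then

$$
\|Y^\top\mathbf z_i\|\le\|\Pi_iY\|_2\|\mathbf z_i\|+\|M_i(I-\Pi_i)Y\|_2 .
$$

Apply Lemma A.1 to $\Pi_i$ with $a=\sqrt R$, and to $M_i(I-\Pi_i)$ with $a=\tau_i$. Since $\|\mathbf z_i\|\le\tau_i$, we get

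$$
\sqrt{2/\pi}\,\|Y^\top\mathbf z_i\|\le2\sqrt R\,\|\mathbf z_i\|+\xi_i,\qquad(\mathsf E\xi_i^2)^{1/2}\le\tau_i+2\tau_i+\tau_i/\sqrt R\le4\tau_i .
$$

Minkowski's inequality and (5) yield $\bar P\le\sqrt{\pi/2}\,\sqrt n\,g\,(2Rg+4)$.

Suppose that $(\sqrt n+R)g<0.1$. Then $\sqrt{\bar P}<0.73$ and $\sqrt{(R+1)f}\le2Rg<0.2$. This contradicts (3). ∎

### 4.3 The resulting bounds

**Theorem 4.1.** *Let $d\ge3$, $2\le t\le d$ and $2\le R\le n$. Then*

$$
\rho_{\rm C}\ge\frac\kappa{(n+R\sqrt n)^\ell},\qquad\rho_{\rm D}\ge\frac\kappa{(\sqrt n+\sqrt{R+1})^{2\ell}} .
$$

*If $n>R$, then $\rho_{\rm A}\ge\kappa\,(R(n-1))^{-\ell}$. If $t=d$, then also*

$$
\rho_{\rm D}\ge\frac1{100\,(\sqrt n+R)^2\,(\sqrt n+\sqrt{R+1})^{2(d-3)}} .
$$

*All these bounds remain valid with $\Lambda$ in place of $G_{\max}$.*

*Proof.* Combine Lemma 4.1 with Lemmas 4.2–4.4. For the last bound, apply Lemma 4.4 to the rounds $j\ge3$ and Lemma 4.5 to the remaining two. ∎

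## 5 Worst-Case Examples

In this section $n\ge4R$. Call nonzero tensors $\mathcal B_1,\dots,\mathcal B_R$ of order $d-1$ *admissible* if they satisfy two conditions.

- They are pairwise orthogonal.
- They are all orthogonal to some tensors $\mathcal X_r=\mathbf x_{1,r}\otimes\cdots\otimes\mathbf x_{d-1,r}$, $r=1,\dots,R$, whose $d-1$ factor matrices are orthonormal.

**Lemma 5.1.** *Let the $\mathcal B_i$ be admissible, and let $0<b<\min_i\|\mathcal B_i\|_F$. There is a tensor with $G_{\max}\ge Rb^2$ on which Step 1 can return the slices $\mathcal B_i$. If their norms are distinct, it must return them, up to order and signs.*

*Proof.* Take $\mathcal A=\sum_i\mathcal B_i\otimes\mathbf e_i+b\sum_r\mathcal X_r\otimes\mathbf e_{R+r}$. The rows of $A_{(d)}$ are orthogonal, and the $R$ longest are the $\mathcal B_i$. The factors of the second sum form a feasible point of value $Rb^2$. ∎

### 5.1 The exact ratios of Procedures A and B

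The example makes all slices propose nearly the same vector. Each column of the polar factor then has squared cosine about $1/R$ with its proposal. We place the rest of that column in the left null space of its slice.

Let $\mathbf s=(0,1,\dots,1)^\top$. Choose orthonormal vectors $\mathbf q_1,\dots,\mathbf q_R,\mathbf x_1,\dots,\mathbf x_R$ in $\mathbf s^\perp$ such that $\sum_i\mathbf q_i=\sqrt R\,\mathbf e_1$. Put $Q=[\mathbf q_1,\dots,\mathbf q_R]$. For small $\epsilon>0$, define

$$
\mathbf p_i=\frac{\mathbf e_1+\epsilon\mathbf q_i}{\|\mathbf e_1+\epsilon\mathbf q_i\|},\qquad\gamma=\langle\mathbf p_i,\mathbf q_i\rangle .
$$

The number $\gamma$ is independent of $i$, and $\gamma^2\to1/R$ as $\epsilon\to0$. The matrix $[\mathbf p_1,\dots,\mathbf p_R]$ is a positive multiple of $Q(R^{-1/2}\mathbf 1\mathbf 1^\top+\epsilon I)$. Its unique polar factor is therefore $Q$.

Given unit vectors $\mathbf b_1,\dots,\mathbf b_R\in\mathbb R^m$ with $m\ge n$, define their *lifts* by

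$$
M_i=\mathbf p_i\mathbf b_i^\top+\theta_i\sum_{r=1}^{n-2}\mathbf f_{i,r}\mathbf c_{i,r}^\top\qquad\text{for Procedure A}, \tag{6}
$$

$$
M_i=\mathbf p_i\mathbf b_i^\top+\theta_i\,\mathbf s\,\mathbf c_i^\top\qquad\text{for Procedure B}. \tag{7}
$$

In (6), the $\mathbf f_{i,r}$ form an orthonormal basis of $\{\mathbf e_1,\mathbf q_i\}^\perp$, the vectors $\mathbf b_i,\mathbf c_{i,1},\dots,\mathbf c_{i,n-2}$ are orthonormal, and $0<\theta_i<1$. In (7), $\mathbf c_i$ is a unit vector orthogonal to $\mathbf b_i$, and $0<\theta_i\le1-\epsilon$. Set $\nu=n-1$ for A and $\nu=n$ for B.

**Lemma 5.2.** *For small $\epsilon$, a round maps the lifts $M_i$ to the slices $\pm\gamma\mathbf b_i$. Moreover, $\|M_i\|_F^2=1+\theta_i^2(\nu-1)$.*

*Proof.* Formula (6) is an SVD with a simple leading singular value. In (7), the first row is a positive multiple of $\mathbf b_i$, with squared norm at least $1-\epsilon^2$. Every other row has squared norm at most $\epsilon^2+(1-\epsilon)^2$, which is smaller.

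Thus both procedures give $\mathbf v_i=\pm\mathbf p_i$, and so $\mathbf u_i=\pm\mathbf q_i$. Finally, $M_i^\top\mathbf q_i=\gamma\mathbf b_i$. The norm formula follows from orthogonality of the terms. ∎

The lifts can be iterated. The last one must also be admissible.

**Lemma 5.3.** *Let $m=n^{d-2}$, and assume $\mathbf b_i=\mathbf p_i$ if $d=3$. For small $\epsilon$ the lifts can be chosen admissible, with $\theta_i\to1$ as $\epsilon\to0$. Except for Procedure A with $d=3$, the construction gives them distinct norms.*

*Proof.* Put $\Gamma_{ik}=\langle\mathbf p_i,\mathbf p_k\rangle\langle\mathbf b_i,\mathbf b_k\rangle\in[-1,1]$. In the first two cases below, take distinct $\theta_i\in[1-2\epsilon,1-\epsilon]$ and $\mathcal X_r=\mathbf x_r^{\otimes(d-1)}$.

*Procedure B.* Choose unit vectors $\mathbf c_i$, orthogonal to all the $\mathbf b_k$, with

$$
\langle\mathbf c_i,\mathbf c_k\rangle=-\frac{\Gamma_{ik}}{\theta_i\theta_k(n-1)}\qquad(i\ne k).
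$$

They exist because this Gram matrix is diagonally dominant and $m\ge2R$. Then $\langle M_i,M_k\rangle=0$ for $i\ne k$, and $\mathbf x_r^\top M_i=0$.

*Procedure A with $d\ge4$.* For $r\le n-R$, let the $\mathbf f_{i,r}$ form a fixed orthonormal basis of $(\operatorname{range}Q)^\perp$, the same for every $i$. The orthogonal complement of all the $\mathbf b_k$ and $\mathbf x_k^{\otimes(d-2)}$ has dimension at least $n^2-2R\ge(n-2)R$. Choose $n-2$ mutually orthogonal $R$-dimensional subspaces in it. In the $r$-th subspace, choose unit vectors $\mathbf c_{1,r},\dots,\mathbf c_{R,r}$ such that, for $i\ne k$,

$$
\langle\mathbf c_{i,r},\mathbf c_{k,r}\rangle=
\begin{cases}-\Gamma_{ik}/(\theta_i\theta_k(n-R)),&r\le n-R,\\0,&r>n-R.\end{cases}
$$

These Gram matrices are again diagonally dominant. Substitution in (6) gives $\langle M_i,M_k\rangle=0$ for $i\ne k$, and $\langle M_i,\mathcal X_r\rangle=0$.

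*Procedure A with $d=3$.* Work in an orthonormal basis beginning with $\mathbf q_1,\dots,\mathbf q_R$. Split $\mathbb R^n=\mathbb R^R\oplus\mathbb R^{R-2}\oplus\mathbb R^N$, where $N=n-2R+2>2R$.

Let the columns of $F\in\mathbb R^{R\times(R-2)}$ be an orthonormal basis of the vectors with zero sum and zero last entry. Put $F_i=J^iF$, where $J$ is the cyclic shift of $\mathbb R^R$. The columns of $F_i$ are orthogonal to $\mathbf p_i$ and $\mathbf q_i$. The last row and column of $FF^\top$ vanish, and its other off-diagonal entries equal $-1/(R-1)$. Hence

$$
\langle F_i,F_k\rangle=\operatorname{tr}(J^{k-i}FF^\top)=-\frac{R-2}{R-1}\qquad(i\ne k).
$$

Let $l=\lfloor N/2\rfloor\ge R$. Let the orthogonal matrix $W\in\mathbb R^{l\times l}$ represent the cyclic shift of $\mathbb R^{l+1}$ restricted to $\mathbf 1^\perp$. Then $\operatorname{tr}W^a=-1$ for $0<|a|\le l$. The matrices

$$
O_i=\begin{pmatrix}\cos\phi\;W^i&-\sin\phi\;I\\ \sin\phi\;I&\cos\phi\;W^{-i}\end{pmatrix}\oplus I_{N-2l}
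$$

satisfy $O_i^\top O_i=I$ and

$$
\langle O_i,O_k\rangle=-2\cos^2\phi+2l\sin^2\phi+N-2l\qquad(i\ne k).
$$

This expression takes every value in $[-1,1]$. Choose $\phi$ so that it equals $(R-3)/(R-1)$. With $\theta=\langle\mathbf p_1,\mathbf p_2\rangle<1$, set

$$
M_i=\begin{pmatrix}\mathbf p_i\mathbf p_i^\top&\theta F_i&0\\ \theta F_i^\top&0&0\\0&0&\theta O_i\end{pmatrix}.
$$

The blocks $F_i$ are empty when $R=2$. This matrix has the form (6), and for $i\ne k$,

$$
\langle M_i,M_k\rangle=\theta^2\Big(1-\frac{2(R-2)}{R-1}+\frac{R-3}{R-1}\Big)=0 .
$$

For the $\mathcal X_r$, take $R$ matrix units in distinct rows and columns of the upper right block. ∎

**Theorem 5.1.** *Let $d\ge3$, $2\le t\le d$, $R\ge2$ and $n\ge4R$. Then*

$$
\rho_{\rm A}=\frac\kappa{(R(n-1))^\ell},\qquad\rho_{\rm B}=\frac\kappa{(Rn)^\ell}.
$$

*Both values are approached by tensors on which the factors computed in Steps 1 and 2 are unique up to the order and signs of their columns.*

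*Proof.* The lower bounds are Theorem 4.1 and (1).

For the upper bounds, start with unit tensors $\mathbf b_i$ of order $d-1-\ell$. If $t\ge d-1$, take $\mathbf b_i=\mathbf p_i$. The final stage retains a fraction $\gamma^2$ of their total squared norm when $t=d$, and all of it when $t=d-1$. If $t<d-1$, let all the $\mathbf b_i$ equal one tensor on which `rank1approx` has ratio at most $\kappa+\epsilon$. In every case the retained fraction tends to $\kappa$.

Lift these tensors $\ell$ times. In every lift except the last, take $\theta_i=1-\epsilon$ and divide the results by their common norm. For the last lift, use Lemma 5.3.

Started from these slices, the algorithm undoes one lift in each round, by Lemma 5.2. Each round multiplies the total squared norm by a factor tending to $1/(R\nu)$. The initial total tends to $R\nu$, so

$$
G\to R\nu\cdot\kappa\,(R\nu)^{-\ell}\qquad(\epsilon\to0).
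$$

Each initial slice has squared norm tending to $\nu$. Lemma 5.1 therefore supplies tensors with $G_{\max}\ge R\nu-o(1)$.

For Procedure A with $d=3$, first multiply the slices by distinct numbers close to $1$. The leading singular value of each slice is simple, and every matrix whose polar factor is taken has rank $R$. So $G$ depends continuously on these numbers, and the same limit is obtained. ∎

### 5.2 Limits for other procedures

**Theorem 5.2.** *Let $d\ge3$, $2\le t\le d$, $R\ge2$ and $n\ge4R$.*

(i) *Every method that takes $U_d$ from Step 1 has worst-case ratio at most $C_d\,n^{2-d}$, even if it chooses the other factors optimally.*

(ii) *Procedure C satisfies $\rho_{\rm C}\le C_d\,n^{3-d}/(n+R\sqrt n)$.*

(iii) *Let X be any deterministic procedure that maps each $M$ to a vector in its range. If non-unique singular vectors and polar factors are chosen unfavorably, as the definition of $\rho_{\rm X}$ allows, then the ratio can be as small as $C_d\,R^{2-t}n^{3-d}$. Thus $\rho_{\rm X}\le C_d\,R^{2-t}n^{3-d}$.*

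*Proof.* (i) Consider the tensors of order $d-1$ that are orthogonal to $\mathbf e_r^{\otimes(d-1)}$ for all $r\le R$. Draw a uniformly random orthonormal family $\mathcal B_1,\dots,\mathcal B_R$ in this subspace. It is admissible. By Lemma A.2, some outcome has $\sum_i\|\mathcal B_i\|_\sigma^2\le C_dRn^{2-d}$.

Multiply the slices by distinct numbers close to $1$ and apply Lemma 5.1. Every choice of the remaining factors gives $G\le\sum_i\|\mathcal B_i\|_\sigma^2$.

(ii) Divide $\{1,\dots,R\}$ into sets $I_1,I_2$ whose sizes $R_1,R_2$ differ by at most one. Let $\beta=n^{-1/4}$ and $\mathbf s'=\mathbf e_3+\dots+\mathbf e_n$. Draw a uniformly random orthonormal family $\mathbf b_1,\mathbf c_1,\dots,\mathbf b_R,\mathbf c_R$ in $\mathbb R^{n^{d-2}}$. With distinct $\sigma_i\in[1,1+\epsilon]$, set

$$
M_i=\sigma_i\begin{cases}\mathbf e_2\mathbf b_i^\top+(\beta\mathbf e_1+\epsilon\mathbf s')\mathbf c_i^\top,&i\in I_1,\\ \mathbf e_1\mathbf b_i^\top+(\beta\mathbf e_2+\epsilon\mathbf s')\mathbf c_i^\top,&i\in I_2.\end{cases}
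$$

These slices have distinct norms greater than $1$. They are admissible: take the $\mathcal X_r$ to be tensor powers of orthonormal vectors in $\{\mathbf e_1,\mathbf e_2,\mathbf s'\}^\perp$. So Lemma 5.1 gives $G_{\max}\ge R$.

For $i\in I_1$, Procedure C returns $\sigma_i\mathbf e_2$ if it draws the longest row, and $\sigma_i(\beta\mathbf e_1+\epsilon\mathbf s')$ otherwise. The case $i\in I_2$ is symmetric. Fix any rule that selects a polar factor $U$ from $V$. The rows of $U$ have norm at most one, so in the first round

$$
\|Z\|_F^2\le2\beta^2+\sum_{i\in I_1}U_{2i}^2+\sum_{i\in I_2}U_{1i}^2+o(1)\qquad(\epsilon\to0).
$$

Let $X_a$ count the indices in $I_a$ that draw the longest row, so that $\mathsf EX_a=R_a/n$. For fixed draws, $V$ tends to a matrix $V_0$ whose rows have disjoint supports. Every limit point $U_0$ of $U$ is a polar factor of $V_0$. Since $V_0=(V_0V_0^\top)^{1/2}U_0$, each nonzero row of $V_0$, once normalized, is the corresponding row of $U_0$. If $X_2\le R_2/2$, it follows that

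$$
\sum_{i\in I_1}U_{2i}^2\to\frac{X_1}{X_1+\beta^2(R_2-X_2)}\le\frac{2X_1}{\beta^2R_2}.
$$

By Markov's inequality, $X_2>R_2/2$ has probability at most $2/n$. The other sum is treated in the same way. As $R_1/R_2\in[1/2,2]$, we obtain

$$
\limsup_{\epsilon\to0}\mathsf E\|Z\|_F^2\le2\beta^2+\frac8{\beta^2n}+\frac4n\le\frac{12}{\sqrt n}.
$$

The matrix $U$ is independent of the random family. Given $U$, each $\mathbf z_i$ is uniformly distributed on a sphere. Hence Lemma A.2 gives

$$
\mathsf E\,G\le\mathsf E\sum_i\|\mathbf z_i\|_\sigma^2\le C_d\,n^{3-d}\,\mathsf E\|Z\|_F^2 .
$$

Some fixed family satisfies the same bound. Thus $\rho_{\rm C}\le C_d\,n^{3-d}/(R\sqrt n)$, and together with (i) this proves (ii).

(iii) By Lemma A.2, there is a unit tensor $\mathbf b$ of order $d-2$, supported on the indices at most $n-R$ in every mode, with $\|\mathbf b\|_\sigma^2\le C_d\,n^{3-d}$. The procedure maps $\mathbf e_a\mathbf b^\top$ to some vector $\alpha_a\mathbf e_a$. Choose $R$ indices $a\le2R$ for which the $\alpha_a$ are all nonnegative or all nonpositive.

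The corresponding slices $\mathbf e_a\mathbf b^\top$ are admissible, with $\mathcal X_r=\mathbf e_{n-R+r}^{\otimes(d-1)}$. The first round can turn them all into $\mathbf b$, or all into $-\mathbf b$.

Suppose that the slices entering a later round all equal $M$ and have the stated support. Then $V=c\,\mathbf w\mathbf 1^\top$, where $c\ge0$ and the unit vector $\mathbf w$ vanishes in its last $R$ entries. One polar factor is

$$
U=R^{-1/2}\mathbf w\mathbf 1^\top+\begin{pmatrix}0\\ I_R-\mathbf 1\mathbf 1^\top/R\end{pmatrix}.
$$

The new slices all equal $R^{-1/2}M^\top\mathbf w$. They keep the stated support, and their squared spectral norm is at most $1/R$ times the previous one. After the $t-2$ later rounds, $G\le R\cdot R^{2-t}\|\mathbf b\|_\sigma^2$. Apply Lemma 5.1. ∎

Lemma A.2 also shows that $\kappa\le C_d\,n^{1-(d-t)}$ when $t<d$. Theorems 4.1, 5.1 and 5.2 therefore determine the following orders.

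**Corollary 5.1.** *Let $d\ge3$, $2\le t\le d$, $R\ge2$ and $n\ge4R$. If $t<d$, let `rank1approx` be standard.*

(a) *Both $\rho_{\rm A}$ and $\rho_{\rm B}$ are $\Theta(R^{1-t}n^{2-d})$.*

(b) *If $t=2$, then $\rho_{\rm C}=\Theta\big(n^{3-d}/(n+R\sqrt n)\big)$. If $t<d$ and $R\le\sqrt n$, then $\rho_{\rm C}=\Theta(n^{2-d})$.*

(c) *If $t<d$ or $R\le\sqrt n$, then $\rho_{\rm D}=\Theta(n^{2-d})$. This order is optimal among all methods that take $U_d$ from Step 1.*

### 5.3 Discussions

First, the experiments in [14, Sect. 4.2] use Procedure A on Gaussian tensors with $d=t=4$, and they point to a ratio of $1/n^2$. For $n=100$ and $R=10$, the worst-case ratio is exactly $1/(10^3\cdot99^2)$, about a thousand times smaller. There is no conflict with those experiments, since our comparison of the procedures concerns the worst case only.

Second, the losses in Theorem 5.1 and the gains in Theorem 4.1 refer to the same benchmark. In the examples, $G_{\max}/\Lambda\to1$. On these very tensors, and in the range of Corollary 5.1(c), replacing A or B by D increases the expected objective value by a factor of order at least $R^{t-1}$. Procedure D needs only one matrix–vector product per slice.

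Third, Lemmas 4.2–4.4 place no restriction on $m$. The bounds derived from them therefore extend to unequal dimensions, with $n_j$ replacing $n$ in round $j$.

Finally, Theorem 5.2(i) concerns the initial SVD and is not a hardness result for the optimization problem. Theorem 5.2(iii), unlike Theorem 5.1, does use unfavorable tie-breaking.

## 6 Conclusions

For cubical tensors with $t,R\ge2$ and $n\ge4R$, the bound of [14] cannot be improved at all for Procedure B. For Procedure A, the only possible improvement is to replace $n$ by $n-1$ in each round. Procedure D removes the dependence on $R$ when $t<d$ or $R\le\sqrt n$. With a standard rank-1 subroutine, it then reaches the best order that the initial SVD permits.

Several cases remain open. We have not determined the order of $\rho_{\rm D}$ when $t=d$ and $R\gg\sqrt n$, or that of $\rho_{\rm C}$ outside the cases of Corollary 5.1(b). The exact ratios for $R\le n<4R$ are also not settled here.

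## Appendix A. Two Probabilistic Estimates

**Lemma A.1.** *Let $Y\in\mathbb R^{n\times R}$ have independent columns, each uniform on the sphere of radius $\sqrt n$. If a fixed matrix $N$ satisfies $\|N\|_F\le a$ and $\|N\|_2\le a/\sqrt R$, then*

$$
\mathsf E\big(\sqrt{2/\pi}\,\|NY\|_2-2a\big)_+^2\le a^2/R .
$$

*Proof.* Let $\Omega\in\mathbb R^{n\times R}$ be standard Gaussian. The Chevet–Gordon inequality [6, Proposition 10.1] gives

$$
\mathsf E\|N\Omega\|_2\le\|N\|_F+\sqrt R\,\|N\|_2\le2a .
$$

By the Gaussian Poincaré inequality [2], a $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$. The function $\|N\Omega\|_2$ is $\|N\|_2$-Lipschitz, so $\mathsf E(\|N\Omega\|_2-2a)_+^2\le a^2/R$.

Obtain $Y$ by rescaling the columns $\boldsymbol\omega_i$ of $\Omega$. Then $\mathsf E[\Omega\mid Y]=\mu Y$, where

$$
\mu=\mathsf E\|\boldsymbol\omega_1\|/\sqrt n\ge\mathsf E\|\boldsymbol\omega_1\|_1/n=\sqrt{2/\pi}.
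$$

Apply the conditional Jensen inequality to the convex function $\Omega\mapsto(\|N\Omega\|_2-2a)_+^2$. ∎

The next lemma is the usual net estimate for random tensors; compare [12].

**Lemma A.2.** *Let $\mathcal B$ be uniform on the unit sphere of a subspace of tensors of order $k$, where $1\le k\le d$. If the subspace has dimension $D\ge(n/2)^k$, then $\mathsf E\|\mathcal B\|_\sigma^2\le C_d\,n^{1-k}$.*

*Proof.* The unit sphere of $\mathbb R^n$ has a $1/(2k)$-net of size at most $(1+4k)^n$. By multilinearity, $\|\mathcal B\|_\sigma$ is at most twice the maximum of $|\langle\mathcal B,\mathcal X\rangle|$ over outer products $\mathcal X$ of net points. Each such quantity exceeds $s$ with probability at most $2e^{-Ds^2/2}$. A union bound and integration of the tail give $\mathsf E\|\mathcal B\|_\sigma^2\le C_d\,n/D$. ∎
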